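# Proportional Load Balancing in the Long Run: Route Extinction and Optimal Route Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The processor-sharing load balancer of Anselmi and Walton adds a packet to a route whenever that route completes one, and then deletes a packet chosen at random. Its differential equation model solves the multipath proportionally fair optimization. The algorithm itself, however, never refills an empty route. We ask which routes it keeps. We study its Markov chain model on a fixed network that allocates proportionally fair rates instantly, with windows of order $N\to\infty$. If every route starts with a positive share of its window, the algorithm performs the reverse greedy heuristic. It discards a route whose removal costs the least total utility $\Delta$, takes time $e^{N\Delta+o(N)}$ to do so, and repeats until each host has one route. If each empty route $r$ is probed at rate $e^{-N\theta_r}$, with $\theta_r>0$, the stationary distribution concentrates on the *global* maximizers of utility minus a fixed charge $\theta_r$ per route in use. When the routes of each host have a common charge exceeding $\log 2$ times the host's weight, these are the optimal single-path routings. The constant $\log 2$ is sharp.

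**Key words.** Multipath routing, single-path routing, proportional fairness, Moran process, metastability.

**AMS subject classifications.** 60J27, 60F10, 68M10, 90B18

## 1. Introduction

Consider a network with links $j\in\mathcal J$ of capacity $C_j$, in which each host $s\in\mathcal S$ has a weight $w_s$ and a set of routes. If only the routes in a set $A$ may be used, the best proportionally fair utility is

$$
V(A)=\max\ \sum_{s\in\mathcal S}w_s\log\Gamma_s\quad\text{s.t.}\quad \Gamma_s=\sum_{r\in s\cap A}\Lambda_r,\qquad \sum_{r\in A:\,j\in r}\Lambda_r\le C_j,\qquad \Lambda\ge0. \tag{1.1}
$$

Taking $A$ to be the set $\mathcal R$ of all routes gives the multipath optimization, a convex program. Choosing $A$ is a combinatorial problem. If keeping route $r$ open costs $\theta_r$, it reads

$$
\text{maximize}\quad V(A)-\sum_{r\in A}\theta_r\quad\text{over}\quad A\subset\mathcal R. \tag{1.2}
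$$

This includes the problem of choosing the best single route for each host, which is NP-hard [13].

Anselmi and Walton [1] proposed a simple rule for the convex problem, the Processor Sharing Load Balancer (PSLB), and analyzed it through a differential equation. A real window holds finitely many packets. Under PSLB a route gains packets only by completing them, so a route that empties is lost, and eventually each host has a single route. The differential equation does not say how long multipath routing lasts or which routes survive. We answer both questions, and find that the random fluctuations of PSLB work on the combinatorial problem (1.2).

### 1.1. Related work

Wischik et al. [15] observed that fully coupled multipath controllers can become trapped away from useful paths, and therefore need probing traffic. The utility lost by using single paths is studied in [13, 14]. Decentralized methods that reach a global optimum of a combinatorial objective are known. Markov approximation [2] designs a reversible chain whose rates are computed from the objective. The learning rule of [9] has each agent evaluate its payoff and maintain an auxiliary state. PSLB was not designed for this purpose, and it evaluates no utility, price or delay.

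Massoulié [10] showed that proportional fairness is close to a reversible allocation, and our Lemma 5.1 adapts his inequalities. Jonckheere and López [7] used this closeness to obtain stationary large deviations for open Markovian networks, which have a single attracting state. Here each set of routes has its own equilibria, possibly a continuum of them, and the transitions of interest occur where rates vanish.

PSLB is a multi-population Moran, or imitation, process. For imitation in potential games, Zino, Como and Fagnani [16] prove that absorption takes exponential time, without identifying the exponent or the order of extinctions. Stationary distributions are known for exactly reversible protocols [11], and in the limit of vanishing mutation at fixed population size [6]. The large deviation principle of [12] requires switching probabilities bounded away from zero, which excludes our model. Asymptotic reversibility is used to approximate extinction times in [3], and a rate function that counts the types present appears, for a neutral model, in [4].

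### 1.2. Our Contribution

We keep the assumption of [1] that throughputs reach their proportionally fair values between updates. We replace the differential equation by the underlying Markov chain, with $Nw_s$ packets at host $s$. For every fixed network we prove the following as $N\to\infty$.

*i) Without probing, PSLB performs the reverse greedy heuristic.* From a start in which all routes have positive shares, it always discards a route of least marginal contribution to $V$. That contribution is the exponent of the waiting time (Theorem 4.1).

*ii) With rare probing, PSLB solves (1.2).* Suppose that an empty route $r$ receives a packet at rate $\varepsilon_r\in[e^{-N^2},1/N]$. The stationary distribution satisfies, uniformly over all states,

$$
\pi(n)\ \propto\ e^{-L(n)+O(N^{3/4}\log N)}\prod_{r:\,n_r>0}\varepsilon_r,
$$

where $L$ is the Lyapunov function of [1] (Theorem 4.2). A host therefore sets the charge on a route just by choosing how often to probe it (Corollary 4.3). Sufficiently rare probing selects the socially optimal single-path routing, even when that routing is not a Nash equilibrium.

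No uniqueness or nondegeneracy is assumed for the optimizers of (1.1). The chain is not reversible in general. We follow the Freidlin–Wentzell plan [5] of watching it at finitely many reference states, but replace sample-path large deviations by two explicit test functions that remain valid up to the boundary.

Sections 2 and 3 describe the model, Section 4 states the results, and Section 5 proves them. Three supporting lemmas are proved in Section 6.

## 2. Utility Optimization over Sets of Routes

The sets $\mathcal J,\mathcal R,\mathcal S$ are finite and all capacities are positive. Each route uses a nonempty set of links, and different routes may use the same links. The hosts partition $\mathcal R$, and the weights $w_s$ are positive integers. A vector $\Lambda\ge0$ is *feasible* if $\sum_{r:j\in r}\Lambda_r\le C_j$ for all $j$.

A *routing* is a set $A\subset\mathcal R$ that meets every host. It is *single-path* if it meets each host exactly once. For each routing we fix an optimizer $\Lambda^A$ of (1.1). Its host totals $\Gamma^A$ are unique by strict concavity. If $A$ is not single-path, let

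$$
\Delta(A)=\min\{V(A)-V(A\setminus\{r\}):\ r\in A,\ A\setminus\{r\}\text{ is a routing}\}.
$$

### 2.1. Proportional Fairness

For $n\in\mathbb R_+^{\mathcal R}$, let $\Lambda(n)$ be the feasible vector that maximizes $\sum_{r:n_r>0}n_r\log\Lambda_r$ and vanishes off $\operatorname{supp}n$. Put $\Gamma_s(n)=\sum_{r\in s}\Lambda_r(n)$. For $n_r>0$, the delay on route $r$ is $\tau_r(n)=n_r/\Lambda_r(n)$. Writing $|\cdot|$ for the $\ell^1$ norm, the first-order optimality condition is

$$
\sum_{r:\,n_r>0}\tau_r(n)\Lambda'_r\le|n|\qquad\text{for every feasible }\Lambda'. \tag{2.1}
$$

Host $s$ has window $W_s=Nw_s$. Let $\bar{\mathcal X}$ be the set of $n\ge0$ with $\sum_{r\in s}n_r=W_s$ for all $s$. Let $\mathcal X$ be its set of integer points, and $\mathcal X_A$ the set of those with support $A$. The Lyapunov function of [1] is

$$
L(n)=\sum_{s}\sum_{r\in s:\,n_r>0}n_r\log\frac{n_r}{W_s\Lambda_r(n)},\qquad n\in\bar{\mathcal X}.
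$$

## 3. Processor Sharing Load Balancing

When a packet completes on route $r$, its host adds one packet to that route. It then deletes one of its $W_s+1$ packets, chosen uniformly at random. This is PSLB [1].

We also consider PSLB *with probing*. At rate $\varepsilon_r$, an empty route $r$ receives one packet from the most loaded route of its host, with ties broken in a fixed order.

### 3.1. Markov Chain Model

Completions on route $r$ occur at rate $\Lambda_r(n)$. The state $X(t)\in\mathcal X$ is therefore a Markov chain with the following rates, for distinct $r,r'\in s$:

$$
q(n,n+e_r-e_{r'})=\begin{cases}\Lambda_r(n)\,n_{r'}/(W_s+1)&\text{if } n_r>0,\\ \varepsilon_r&\text{if } n_r=0\text{ and }r'\text{ is the most loaded route of }s.\end{cases} \tag{3.1}
$$

All other rates vanish. We write $Q$ for the generator and $q(n)$ for the total rate out of $n$. Either all $\varepsilon_r$ are zero, or

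$$
e^{-N^2}\le\varepsilon_r\le1/N,\qquad r\in\mathcal R. \tag{3.2}
$$

The fluid limit of $X(Nt)/N$ is the equation of [1],

$$
\dot x_r=\Lambda_r(x)-\Gamma_s(x)\,x_r/w_s. \tag{3.3}
$$

For multihop networks, (3.1) rests on the time-scale separation assumed in [1]. For parallel processor-sharing servers with unit-mean exponential jobs, where deletion cancels a job, it is exact.

## 4. Main Results

### 4.1. Route Extinction

Without probing the support of $X$ can only shrink. From full support it passes through routings $\mathcal R=A_0\supset A_1\supset\dots\supset A_k$, where $k=|\mathcal R|-|\mathcal S|$ and $A_k$ is single-path. Let $T_i$ be the time spent with support $A_i$.

**Theorem 4.1.** *Suppose there is no probing and $X(0)/N\to x$, with $x_r>0$ for all $r$. As $N\to\infty$, the following hold for each $i<k$.*

*a) With probability tending to one, $V(A_{i+1})=V(A_i)-\Delta(A_i)$.*

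*b) $N^{-1}\log\max(T_i,1)-\Delta(A_i)\to0$ in probability.*

*c) Fix $\delta'>0$, and let $T_i'$ be the part of $T_i$ during which $\sum_sw_s\log\Gamma_s(X)<V(A_i)-\delta'$. Then $(T_i'/T_i)\mathbf 1\{\Delta(A_i)>0\}\to0$ in probability.*

Utility thus descends a staircase, and each exponentially long step is spent near the optimum for the surviving routes. For one host with two disjoint unit links, (3.1) is the Ehrenfest urn stopped when one side empties, and b) gives the familiar time $2^{W_s+o(N)}$.

**Remark 1.** Suppose $A$ gives host $s$ two or more routes. Deleting the one with least flow in $\Lambda^A$ at most halves $\Gamma^A_s$, so

$$
V(A)-V(A\setminus\{r\})\le w_s\log2\quad\text{for some }r\in s\cap A. \tag{4.1}
$$

Moreover, as in [14], a vertex of the optimal set of (1.1) has at most $|\mathcal S|+|\mathcal J|$ positive flows. Hence $\Delta(A)=0$ when $|A|>|\mathcal S|+|\mathcal J|$. With probability tending to one, the total utility lost is therefore at most $|\mathcal J|\max_sw_s\log2$.

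### 4.2. Optimal Route Selection

With probing, define the energy

$$
U(n)=L(n)+\sum_{r:\,n_r>0}\log(1/\varepsilon_r).
$$

**Theorem 4.2.** *There are constants $K$ and $N_0$, depending only on the network and the weights, with the following property. For $N\ge N_0$ and any probing rates satisfying (3.2), the chain has a unique stationary distribution $\pi$, and*

$$
\Big|\log\pi(n)+U(n)-\min_{\mathcal X}U\Big|\le KN^{3/4}\log N\qquad\text{for all }n\in\mathcal X.
$$

**Corollary 4.3.** *Suppose (3.2) holds and $N^{-1}\log(1/\varepsilon_r)\to\theta_r\in[0,\infty)$ for each $r$. Let $X$ have law $\pi$, and let $A=\operatorname{supp}X$.*

*a) With probability tending to one, $A$ maximizes (1.2) among all routings. Also $\Gamma(X)-\Gamma^A\to0$ in probability.*

*b) If $\theta=0$, then $\Gamma(X)$ converges in probability to the multipath optimum $\Gamma^{\mathcal R}$.*

*c) If $\theta_r=\theta_s>w_s\log2$ for all $s$ and $r\in s$, then with probability tending to one $A$ is a single-path routing that maximizes $V$ among all single-path routings. The constant $\log2$ cannot be reduced.*

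**Remark 2.** Take two hosts of weight one. Host 2 has one route, over a link of capacity $C$. Host 1 has a route over that link and $m$ further routes over private unit links.

For $m=1$ and $C=3$, the multipath utility is $\log4$. It falls to $\log3$ without the shared route and to $\log(9/4)$ without the private one. So, without probing, host 1 abandons the shared route after time $(4/3)^{N+o(N)}$. It keeps a throughput of $1$, although the shared route alone would give it $3/2$. The outcome is socially optimal among single-path routings and is not a Nash equilibrium.

For $m=C=5$, the shared route is the only one with zero marginal value. Without probing it is lost first, and the final utility is $\log5$. With probing as in Corollary 4.3c), host 1 uses only the shared route, and the utility is $\log(25/4)$.

Corollary 4.3 concerns stationarity. It makes no claim that stationarity is reached quickly, so it does not conflict with NP-hardness. We also do not claim that the exponent $3/4$ is optimal.

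## 5. Proofs of Main Results

Throughout, $N$ is large and $\gamma=N^{3/4}\log N$. The positive constants $c,K$ may change from line to line, and do not depend on $N$, the state or the probing rates. Without probing we set $U=L$. Sums over routes at a state $n$ run over $\operatorname{supp}n$.

Applying (2.1) to a flow on a single route gives $\tau_r\le KN$. Hence, on $\bar{\mathcal X}$,

$$
cn_r/N\le\Lambda_r\le K,\qquad c\le\Gamma_s\le K,\qquad cn_r\le\tau_r\le KN. \tag{5.1}
$$

In particular $q(n)\le K$. A jump adds one route to the support, removes one, or leaves the support unchanged.

### 5.1. Properties of the Lyapunov Function

Let $F(n)=\sum_rn_r(\log\tau_r(n)-1)$ for $n\in\mathbb R_+^{\mathcal R}$. On $\bar{\mathcal X}$, $F$ and $L$ differ by a constant.

**Lemma 5.1.** *a) If $m,n\in\mathbb R_+^{\mathcal R}$ and $\operatorname{supp}m\subset\operatorname{supp}n$, then*

$$
0\le F(m)-F(n)-\sum_r(m_r-n_r)\log\tau_r(n)\le\sum_r\Big(m_r\log\frac{m_r}{n_r}-m_r+n_r\Big).
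$$

*b) Every jump changes $L$ by at most $K\log N$. Moving a packet from a host's most loaded route to one of its empty routes increases $L$ by at most $K$.*

*c) If $n$ and $m=n+e_r-e_{r'}$ are distinct points of $\mathcal X_A$, with $r,r'\in s$, then*

$$
e^{L(n)-L(m)}\,q(m,n)\ \ge\ \underline q(n,m):=\frac{\Lambda_r(n)(n_{r'}-1)}{W_s+1}.
$$

Part c) is detailed balance for $e^{-L}$, up to an error of one packet.

For a routing $A$, define $z(A)\in\bar{\mathcal X}$ by $z_r(A)=W_s\Lambda^A_r/\Gamma_s^A$ for $r\in s$. Fix a reference state $n^A\in\mathcal X_A$ with $|n^A-z(A)|\le K$. For $r\in s$ with $n_r>0$, put

$$
\rho_r(n)=\log\frac{n_r/W_s}{\Lambda_r(n)/\Gamma_s(n)}.
$$

**Lemma 5.2.** *Let $n\in\bar{\mathcal X}$ have support $A$.*

*a) $L(n)\ge-N\sum_sw_s\log\Gamma_s(n)\ge-NV(A)$. Also $|L(n)|\le KN$ and $L(n^A)\le-NV(A)+K\log N$.*

*b) For every routing $B\subset A$, $\ L(n)+NV(B)\le\sum_r(n_r-z_r(B))\rho_r(n)$.*

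*c) $\displaystyle\sum_s\frac{w_s}{\Gamma_s^A}\sum_{r\in s\cap A}\frac{z_r(A)-n_r}{\tau_r(n)}\ge0$.*

Both lemmas are proved in Section 6.

### 5.2. Lower Bounds on Transitions

Let $\underline Q$ be the generator on $\mathcal X_A$ with rates $\underline q$. These rates are at most those of (3.1), and their total $\underline q(n)$ satisfies

$$
q(n)\le\underline q(n)+K/N. \tag{5.2}
$$

The next lemma is a Harnack inequality. It is what allows for a continuum of equilibria.

**Lemma 5.3.** *For each $K_0$ there is $K$ such that, if $f\ge0$ on $\mathcal X_A$ and $\underline Qf\le(K_0/N)f$, then $f(n)\ge e^{-K\gamma}f(n^A)$ for all $n\in\mathcal X_A$.*

*Proof.* Each nonzero rate $\underline q(n,m)$ is at least $c/N^2$. The hypothesis therefore gives $f(n)\ge N^{-3}f(m)$ for neighbors in $\mathcal X_A$. Moving packets one at a time,

$$
f(n)\ge N^{-3|n-m|}f(m),\qquad n,m\in\mathcal X_A. \tag{5.3}
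$$

Write $z=z(A)$. Define $\alpha_s$ by $\alpha_s/(1+\alpha_s)=N^{-1/4}w_s/\Gamma^A_s$, and set $a_r=\alpha_sz_r$ for $r\in s$. Our test function is

$$
\omega(n)=\prod_{r\in A}\ \prod_{i=1}^{n_r-1}\Big(1+\frac{a_r}{i}\Big).
$$

Since $a_r\le KN^{3/4}$, we have $1\le\omega\le e^{K\gamma}$.

Let $\psi_r(u)=u^2/(u+a_r)$, with $\psi_r(0)=0$. This function is 1-Lipschitz on $[0,\infty)$. The move from $r'$ to $r$ contributes

$$
\frac1{W_s+1}\Big[\frac{n_r+a_r}{\tau_r}\,\psi_{r'}(n_{r'}-1)-\Lambda_r(n_{r'}-1)\Big]
$$

to $\underline Q\omega/\omega$. For $r=r'$ this expression is nonpositive, so including the diagonal terms gives

$$
\frac{\underline Q\omega}{\omega}(n)\ge\sum_s\Big[G_s\,\frac{1+\alpha_s}{W_s+1}\sum_{r\in s}\psi_r(n_r-1)-\Gamma_s\Big], \tag{5.4}
$$

where

$$
G_s=\frac1{1+\alpha_s}\sum_{r\in s}\frac{n_r+a_r}{\tau_r}=\Gamma_s+\frac{\alpha_s}{1+\alpha_s}\sum_{r\in s}\frac{z_r-n_r}{\tau_r}.
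$$

The first form shows that $G_s\ge c$. The second, with Lemma 5.2c), shows that $\sum_sG_s\ge\sum_s\Gamma_s$.

Let $d_s=\sum_{r\in s}|n_r-z_r|$. Both $n$ and $z$ sum to $W_s$ over $s$, so expanding the square and using Cauchy–Schwarz gives

$$
\sum_{r\in s}\psi_r(n_r)=\frac{W_s}{1+\alpha_s}+\Big(\frac{\alpha_s}{1+\alpha_s}\Big)^2\sum_{r\in s}\frac{(n_r-z_r)^2}{n_r+\alpha_sz_r}\ \ge\ \frac{W_s}{1+\alpha_s}+cN^{-3/2}d_s^2.
$$

Thus the factor multiplying $G_s$ in (5.4) is at least $1-K/N+cN^{-5/2}d_s^2$. It follows that

$$
\frac{\underline Q\omega}{\omega}(n)\ge-\frac KN+cN^{-5/2}|n-z|^2. \tag{5.5}
$$

By (5.3) we may assume $f>0$. Let $n^*$ minimize $f/\omega$. At that point $\underline Q\omega/\omega\le\underline Qf/f\le K_0/N$, so (5.5) gives $|n^*-z|\le KN^{3/4}$. By (5.3), $f(n^*)\ge e^{-K\gamma}f(n^A)$. Finally, $f(n)\ge f(n^*)\omega(n)/\omega(n^*)\ge e^{-K\gamma}f(n^*)$. ∎

Sample $X$ at time $t_0=0$ and at the points $t_1<t_2<\cdots$ of an independent Poisson process of rate $1/N$. The chain $Y_i=X(t_i)$ has kernel $P=(I-NQ)^{-1}$ and the same stationary distributions as $X$.

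**Lemma 5.4.** *For $n\in\mathcal X_A$,*

$$
P(n,n^A)\ge e^{-K\gamma},\qquad P(n^A,n)\ge e^{L(n^A)-L(n)-K\gamma}. \tag{5.6}
$$

*For $B=A\cup\{r\}$ with $r\notin A$,*

$$
P(n^A,n^B)\ge\varepsilon_re^{-K\gamma},\qquad P(n^B,n^A)\ge e^{L(n^B)-L(n^A)-K\gamma}. \tag{5.7}
$$

*Proof.* We have $P(n,n)\ge c/N$. From $QP=PQ=(P-I)/N$, with sums over $m\ne n$,

$$
\begin{aligned}
\sum_mq(n,m)P(m,y)&\le(q(n)+1/N)P(n,y),\\
\sum_mP(y,m)q(m,n)&\le(q(n)+1/N)P(y,n).
\end{aligned} \tag{5.8}
$$

By the first inequality and (5.2), Lemma 5.3 applies to $f=P(\cdot,n^A)$. By the second inequality, Lemma 5.1c) and (5.2), it also applies to $f=e^LP(n^A,\cdot)$. This proves (5.6).

Let $y\in\mathcal X_B$ be obtained from $n^A$ by moving a packet to $r$ from the most loaded route of its host. Then $q(n^A,y)=\varepsilon_r$, $\ q(y,n^A)\ge c/N^2$ and $L(y)\le L(n^A)+K$. By (5.8),

$$
P(n^A,n^B)\ge c\,\varepsilon_rP(y,n^B),\qquad P(n^B,n^A)\ge cN^{-2}P(n^B,y).
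$$

Now apply (5.6) in $\mathcal X_B$. ∎

### 5.3. Upper Bounds on Transitions

Define

$$
M(n)=L(n)+\sum_r(\log n_r!-n_r\log n_r+n_r).
$$

The added summand is increasing in $n_r$, with increments at most one, and is $O(\log N)$. So $M=L+O(\log N)$, and a probe increases $M$ by at most $K$. Put $\eta=N^{-1/4}$ and $\varphi=e^{(1-\eta)M}$.

**Lemma 5.5.** *We have $Q\varphi\le(K/N)\varphi$ on $\mathcal X$. If $Q\varphi(n)>0$, then $|M(n)+NV(B)|\le K\gamma$ for some routing $B$.*

*Proof.* Let $A=\operatorname{supp}n$. Probes contribute at most $K/N$ to $Q\varphi/\varphi$.

Up to a constant, $M(n)=\sum_r\log n_r!-\sum_rn_r\log\Lambda_r(n)$. For any jump to $m=n+e_r-e_{r'}$ that is not a probe, $\Lambda(n)$ is a feasible choice in the optimization at $m$. Hence

$$
e^{M(m)-M(n)}\le\frac{(n_r+1)\Lambda_{r'}(n)}{n_{r'}\Lambda_r(n)}.
$$

With $u_{rr'}=\Lambda_r(n)(n_{r'}+1)$, this yields

$$
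\frac{Q\varphi}{\varphi}(n)\le\frac KN+\sum_s\frac1{W_s+1}\sum_{r,r'\in s\cap A}\big(u_{rr'}^{\eta}u_{r'r}^{1-\eta}-u_{rr'}\big).
$$

Set $W_s'=W_s+|s\cap A|$, and consider the probability vectors $p_r=(n_r+1)/W'_s$ and $p'_r=\Lambda_r/\Gamma_s$ on $s\cap A$. The weighted AM–GM inequality gives $u^\eta v^{1-\eta}\le2\eta\sqrt{uv}+(1-2\eta)v$. So the inner sum is at most

$$
-2\eta\,\Gamma_sW_s'\Big[1-\Big(\sum_{r\in s}\sqrt{p_rp_r'}\Big)^2\Big]\le-\eta\,\Gamma_sW_s'\sum_{r\in s}\big(\sqrt{p_r}-\sqrt{p'_r}\big)^2.
$$

This proves the first claim. It also shows that $Q\varphi(n)>0$ forces $|\sqrt{p_r}-\sqrt{p'_r}|\le KN^{-3/8}$ for all $r\in A$.

In that case let $B=\{r:n_r\ge N^{3/4}\}$, which is a routing. On $B$ we have $\sqrt{p_r}\ge cN^{-1/8}$, and therefore $|\rho_r|\le KN^{-1/4}$. On $A\setminus B$ we have $|\rho_r|\le K\log N$ by (5.1), with $n_r<N^{3/4}$ and $z_r(B)=0$. Lemma 5.2b) gives $L(n)+NV(B)\le K\gamma$.

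For the reverse bound, move the packets on $A\setminus B$ onto routes of $B$. This takes at most $KN^{3/4}$ jumps and ends in $\mathcal X_B$. Lemmas 5.1b) and 5.2a) give $L(n)\ge-NV(B)-K\gamma$. ∎

Thus $\varphi$ can have positive drift only near finitely many levels. We remove almost all of this drift by flattening $\varphi$ there.

Let $\mathcal Z=\{n^A:A\text{ a routing}\}$, let $\sigma=\min\{i\ge1:Y_i\in\mathcal Z\}$, and let $\zeta=t_\sigma$. We call the path of $X$ on $[0,\zeta]$ an *excursion*.

**Lemma 5.6.** *For all $n\in\mathcal X$ and $H\in\mathbb R$, we have $\mathbb E_n\sigma\le e^{K\gamma}$, $\ \mathbb E_n\zeta\le e^{K\gamma}$, and*

$$
\mathbb P_n\Big(\sup_{t\le\zeta}U(X(t))\ge H\Big)\le e^{U(n)-H+K\gamma}. \tag{5.9}
$$

*Proof.* By (5.6), $\sigma$ is dominated by a geometric variable of mean $e^{K\gamma}$. Also $\mathbb E_n\zeta=N\,\mathbb E_n\sigma$. This gives the first two bounds.

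Markov's inequality, applied over successive time intervals, gives $\mathbb P_n(\zeta>2je^{K\gamma})\le2^{-j}$. Take $g=\kappa\gamma$, where the constant $\kappa$ exceeds the constant of Lemma 5.5 and is large enough that

$$
\mathbb P_n(\zeta>e^g)\le2^{-N^3}. \tag{5.10}
$$

Let $\ell_1<\dots<\ell_b$ be the distinct values of $-NV(B)$, and let $\ell_{b+1}=\infty$. Define

$$
\Psi=\sum_{i=1}^{b+1}e^{-3ig}\min\{\varphi,\ e^{(1-\eta)(\ell_i-g)}\}.
$$

The last term shows that $\Psi\ge e^{-3(b+1)g}\varphi$, and clearly $\Psi\le K\varphi$. Since $|M|\le KN$, we obtain $\log\Psi=L+O(\gamma)$.

For a constant $a$, the quantity $Q\min\{\varphi,a\}(n)$ is nonpositive if $\varphi(n)\ge a$, and is at most $Q\varphi(n)$ otherwise. So $Q\Psi(n)\le0$ whenever $Q\varphi(n)\le0$.

If instead $Q\varphi(n)>0$, then $|M(n)-\ell_j|\le g$ for some $j\le b$. The terms with $i\le j$ are at their caps. Therefore

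$$
Q\Psi(n)\le\frac KN\,e^{-3(j+1)g}e^{(1-\eta)(\ell_j+g)},\qquad \Psi(n)\ge e^{-3jg}e^{(1-\eta)(\ell_j-g)}.
$$

In both cases $Q\Psi\le e^{-g}\Psi$.

Put $\beta_r=\max\{1,e^{-g}/\varepsilon_r\}$, or $\beta_r=1$ without probing, and let

$$
\Phi(n)=\Psi(n)\prod_{r:\,n_r>0}\beta_r.
$$

Then $\log\Phi=U+O(\gamma)$. Losing a route cannot increase the product. A probe multiplies $\Psi$ by at most $K$, and $\varepsilon_r(\beta_r-1)\le e^{-g}$. Hence $Q\Phi\le Ke^{-g}\Phi$.

It follows that $\exp(-Ke^{-g}t)\,\Phi(X(t))$ is a positive supermartingale. Its maximal inequality on $[0,e^g]$, together with (5.10), bounds the left side of (5.9) by $e^{U(n)-H+K\gamma}+2^{-N^3}$. We may assume $H\le\max U$. Then $H-U(n)\le KN^2$ by (3.2), and the second term is absorbed by the first. ∎

### 5.4. Proof of Theorem 4.1

We first treat one stage.

**Lemma 5.7.** *Suppose there is no probing. Fix $\delta,\delta'>0$ and a routing $A$ that is not single-path, and write $\Delta=\Delta(A)$. Start at $n\in\mathcal X_A$ with $L(n)\le-NV(A)+\delta N$. Let $T$ be the exit time from $\mathcal X_A$, and $T'$ the time spent before $T$ with $L>-NV(A)+\delta'N$. With probability tending to one, uniformly in $n$,*

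$$
T\le e^{N(\Delta+\delta)},\qquad L(X(T))\le-N(V(A)-\Delta-2\delta),\qquad T'\le e^{N\delta}\big(1+e^{N(\Delta-\delta')}\big),
$$

*and, if $\Delta>2\delta$, also $T\ge e^{N(\Delta-2\delta)}$.*

*Proof.* Split the path into excursions. The first starts at $n$. Every later one that starts before $T$ starts at $n^A$. Let $\nu$ be the number of these later excursions.

Choose $r$ attaining $\Delta$. By (5.7) and Lemma 5.2a), the sample following a visit to $n^A$ is $n^{A\setminus\{r\}}$ with probability at least $e^{-N\Delta-K\gamma}$. The chain then never returns to $\mathcal X_A$, so

$$
\mathbb E\nu\le e^{N\Delta+K\gamma}.
$$

Lemma 5.6 now gives $\mathbb ET\le e^{N\Delta+K\gamma}$, which implies the upper bound on $T$.

Sum (5.9) over the excursions. The probability that $L$ reaches $-N(V(A)-\Delta-2\delta)$ by time $T$ is at most

$$
e^{-N\delta+K\gamma}+\mathbb E\nu\cdot e^{-N(\Delta+2\delta)+K\gamma}\longrightarrow0.
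$$

An excursion from $n^A$ reaches the level $-NV(A)+\delta'N$ with probability at most $e^{-N\delta'+K\gamma}$. Its remaining duration then has mean at most $e^{K\gamma}$. Hence $\mathbb ET'\le e^{K\gamma}(1+e^{N(\Delta-\delta')})$, which gives the bound on $T'$.

Finally, Lemma 5.2a) shows that $L(X(T))\ge-N(V(A)-\Delta)$. The mean number of excursions starting by time $t$ is at most $1+t/N$. So (5.9) gives

$$
\mathbb P(T\le t)\le(1+t/N)\,e^{-N(\Delta-\delta)+K\gamma}.
$$

For $\Delta>2\delta$ and $t=e^{N(\Delta-2\delta)}$, this tends to zero. ∎

The fluid limit supplies the starting condition. The next lemma is proved in Section 6.

**Lemma 5.8.** *Under the assumptions of Theorem 4.1, for each $\delta>0$ there is $t<\infty$ such that, with probability tending to one, $X(Nt)\in\mathcal X_{\mathcal R}$ and $L(X(Nt))\le-NV(\mathcal R)+\delta N$.*

*Proof of Theorem 4.1.* Take $\delta>0$ so small that $2^k\delta$ is less than every nonzero difference of two numbers of the form $V(A)-V(B)$. Apply Lemma 5.8, and then Lemma 5.7 with $A=A_0$. With probability tending to one, the exit state satisfies

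$$
-NV(A_1)\le L\le-N(V(A_0)-\Delta(A_0)-2\delta).
$$

By the choice of $\delta$, this forces $V(A_0)-V(A_1)=\Delta(A_0)$. It also shows that the exit state has $L\le-NV(A_1)+2\delta N$.

By the strong Markov property we may repeat the argument, using $2^i\delta$ at stage $i$. This proves a). Since $\delta$ is arbitrarily small and the initial time $Nt$ is subexponential, the bounds on $T$ prove b).

For c), Lemma 5.2a) shows that utility below $V(A_i)-\delta'$ implies $L>-NV(A_i)+\delta'N$. When $\Delta(A_i)>0$, take $\delta$ with $3\cdot2^i\delta<\min\{\Delta(A_i),\delta'\}$, and divide the upper bound on $T'$ by the lower bound on $T$. ∎

### 5.5. Proof of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Join two routings by an edge if they have the form $A$ and $A\cup\{r\}$ with $r\notin A$. This graph is connected, so Lemma 5.4 shows that the chain is irreducible. Give the edge the height

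$$
H(A,r)=U(n^A)+\log(1/\varepsilon_r).
$$

Heights control transitions in both directions. First, if $B,B'$ are the ends of an edge of height $H$, in either order, then (5.7) gives

$$
P(n^B,n^{B'})\ge e^{U(n^B)-H-K\gamma}. \tag{5.11}
$$

Second, consider any jump between $\mathcal X_A$ and $\mathcal X_{A\cup\{r\}}$. By Lemmas 5.1b) and 5.2a), its endpoint $y\in\mathcal X_{A\cup\{r\}}$ satisfies

$$
U(y)\ge H(A,r)-K\log N. \tag{5.12}
$$

Let $h_A=\log\pi(n^A)+U(n^A)$. We claim that these numbers agree to within $K\gamma$. Let $h^-<h^+$ be two consecutive values among them. Call $A$ *low* if $h_A\le h^-$, and *high* otherwise. Let $H^*$ be the least height of an edge between a low and a high routing.

The chain $Y$ watched on $\mathcal Z$ has transition probabilities $\mathbb P_{n^A}(Y_\sigma=n^B)\ge P(n^A,n^B)$. The restriction of $\pi$ to $\mathcal Z$ is invariant for it. Its probability flux from high to low therefore equals its flux from low to high.

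By (5.11), applied to an edge of height $H^*$, the flux from high to low is at least $e^{h^+-H^*-K\gamma}$. An excursion from a low reference state to a high one must cross an edge between the two classes. By (5.12) it reaches energy $H^*-K\log N$. By (5.9), the flux from low to high is thus at most

$$
\sum_{A\text{ low}}\pi(n^A)\,e^{U(n^A)-H^*+K\gamma}\le e^{h^--H^*+K\gamma}.
$$

Hence $h^+-h^-\le K\gamma$. The number of routings does not depend on $N$, so $h_A=h+O(\gamma)$ for a common $h$.

Now let $n\in\mathcal X_A$. By (5.6),

$$
\pi(n)\ge\pi(n^A)P(n^A,n)\ge e^{h-U(n)-K\gamma}.
$$

For the upper bound we use the excursion representation of $\pi$. An excursion that visits $n$ reaches energy $U(n)$, and then has at most $e^{K\gamma}$ further samples on average. By Lemma 5.6,

$$
\pi(n)=\sum_B\pi(n^B)\,\mathbb E_{n^B}\sum_{i<\sigma}\mathbf 1\{Y_i=n\}\le\sum_B\pi(n^B)\,e^{U(n^B)-U(n)+K\gamma}\le e^{h-U(n)+K\gamma}.
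$$

Finally, $|\mathcal X|$ is polynomial in $N$, so $\sum_n\pi(n)=1$ gives $h=\min U+O(\gamma)$. ∎

*Proof of Corollary 4.3.* Let $V_\theta$ be the optimal value of (1.2). Lemma 5.2a) gives $N^{-1}\min U\to-V_\theta$. By Theorem 4.2, $U(X)\le\min U+K\gamma$ with probability tending to one. On that event, Lemma 5.2a) gives

$$
V_\theta-o(1)\le\sum_sw_s\log\Gamma_s(X)-\sum_{r\in A}\theta_r\le V(A)-\sum_{r\in A}\theta_r\le V_\theta.
$$

There are finitely many routings, and the objective of (1.1) is strictly concave in $\Gamma$. This proves a).

If $\theta=0$, every maximizer has $V(A)=V(\mathcal R)$ and hence $\Gamma^A=\Gamma^{\mathcal R}$. This proves b).

Under the assumption of c), inequality (4.1) shows that every maximizer is single-path. All single-path routings pay the same total charge, so the maximizers are exactly those of largest $V$. For sharpness, take one host with two disjoint unit links and $\theta_s<w_s\log2$. The unique maximizer then uses both routes. ∎

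## 6. Proof of Additional Lemmas

*Proof of Lemma 5.1.* a) The middle expression equals

$$
\sum_{r:\,m_r>0}m_r\log\frac{\tau_r(m)}{\tau_r(n)}-|m|+|n|.
$$

By $\log u\ge1-1/u$, it is at least $|n|-\sum_r\tau_r(n)\Lambda_r(m)$, which is nonnegative by (2.1). The upper bound is the optimality inequality $\sum_rm_r\log\Lambda_r(m)\ge\sum_rm_r\log\Lambda_r(n)$.

b) The supports at the two ends of a jump are nested. Apply a) with $n$ the end of larger support. The right side is at most $\sum_r(m_r-n_r)^2/n_r\le2$, and $|\log\tau_r|\le K\log N$ by (5.1). This proves the first claim.

For the second, let $m=n+e_r-e_{r'}$ with $r$ empty and $r'$ most loaded. Applying a) at $m$ gives $L(m)-L(n)\le\log(\tau_r(m)/\tau_{r'}(m))$. This is at most $K$, because $\tau_r(m)\le KN$ and $\tau_{r'}(m)\ge cN$.

c) Let $y=n+e_r=m+e_{r'}$. The two bounds in a) give

$$
F(m)+\log\tau_{r'}(m)\le F(y)\le F(n)+\log\tau_r(n)+(n_r+1)\log(1+1/n_r)-1.
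$$

Since $n_r\log(1+1/n_r)\le1$, we obtain $e^{F(m)}\tau_{r'}(m)\le e^{F(n)}(n_r+1)/\Lambda_r(n)$. Now substitute this into

$$
q(m,n)=\frac{(n_{r'}-1)(n_r+1)}{\tau_{r'}(m)(W_s+1)}.\qquad∎
$$

*Proof of Lemma 5.2.* a) We have

$$
L(n)=\sum_s\sum_{r\in s}n_r\rho_r(n)-N\sum_sw_s\log\Gamma_s(n).
$$

Each inner sum is $W_s$ times a relative entropy, and $\Lambda(n)$ is feasible for (1.1). This proves the two lower bounds. Together with $\tau_r\le KN$, they give $|L|\le KN$.

Using $\Lambda^A$ as a feasible flow at $z(A)$ gives $L(z(A))\le-NV(A)$, so equality holds. Lemma 5.1a), with base point $n^A$, then gives

$$
L(n^A)\le L(z(A))+\sum_r(n_r^A-z_r(A))\log\tau_r(n^A)\le-NV(A)+K\log N.
$$

b) Apply the lower bound of Lemma 5.1a) with $m=z(B)$. The difference $\log\tau_r-\rho_r$ depends only on the host, and $n-z(B)$ sums to zero over each host. So $\log\tau_r$ may be replaced by $\rho_r$.

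c) Put $\bar\tau_s=W_s/\Gamma_s^A$, so that $z_r=z_r(A)=\bar\tau_s\Lambda^A_r$. First-order optimality in (1.1) gives

$$
\sum_s\bar\tau_s\sum_{r\in s}\frac{n_r}{\tau_r}=\sum_sW_s\frac{\Gamma_s(n)}{\Gamma_s^A}\le|n|.
$$

On the other hand, $u\ge2-1/u$ and (2.1) give

$$
\sum_s\sum_{r\in s}z_r\frac{\bar\tau_s}{\tau_r}\ge2|n|-\sum_r\tau_r\Lambda^A_r\ge|n|.
$$

Subtract and divide by $N$. ∎

*Proof of Lemma 5.8.* By Lemma 5.1a), $F$ is convex on the open orthant, has gradient $\log\tau$, and has a locally uniform quadratic upper bound. Its gradient is therefore locally Lipschitz, and so is $\Lambda$. The solution of (3.3) from $x$ satisfies $x_r(t)\ge x_re^{-Kt}$, so it stays in the open orthant.

The process $X(Nt)/N$ has jumps of size $O(1/N)$ at total rate $O(N)$. Its drift differs from (3.3) by $O(1/N)$. Kurtz's theorem [8] then gives uniform convergence in probability to $x(t)$ on bounded time intervals. Since $\Lambda$ is invariant under scaling, it suffices to take $N=1$ in the definitions and show that $\inf_tL(x(t))\le-V(\mathcal R)$.

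Let $D$ denote relative entropy, and consider the probability vectors $p^s=(x_r/w_s)_{r\in s}$ and $\tilde p^s=(\Lambda_r/\Gamma_s)_{r\in s}$. Theorem 4.1 of [1] states that

$$
\frac{d}{dt}L(x(t))=-\sum_s\Gamma_s\big[D(p^s\|\tilde p^s)+D(\tilde p^s\|p^s)\big].
$$

Since $L$ is bounded below and $\Gamma_s\ge c$, there is a sequence of times along which $D(p^s\|\tilde p^s)\to0$ for every $s$.

We must exclude convergence to a suboptimal equilibrium on the boundary. With $z=z(\mathcal R)$, Lemma 5.2c) gives

$$
\frac d{dt}\sum_s\frac{w_s}{\Gamma_s^{\mathcal R}}\sum_{r\in s}z_r\log x_r=\sum_s\frac{w_s}{\Gamma_s^{\mathcal R}}\sum_{r\in s}\frac{z_r-x_r}{\tau_r(x)}\ge0.
$$

Thus $x_r(t)$ stays bounded away from zero whenever $z_r>0$. By Pinsker's inequality, $\rho_r(x)\to0$ for these routes along the chosen times. Lemma 5.2b) now gives, along the same times,

$$
L(x)+V(\mathcal R)\le\sum_sw_sD(p^s\|\tilde p^s)-\sum_rz_r\rho_r(x)\longrightarrow0.\qquad∎
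$$
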